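# Freezing transition and coarse-grained entropy of asymmetric random walks with shrinking steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random walk whose $k$th step equals $\lambda^{-k}$ with probability $p$, and zero otherwise, generates a biased Bernoulli convolution. For typical $\lambda\in(1,2)$, this distribution changes from singular to absolutely continuous at the bias $p_c<1/2$ where the entropy per step equals $\ln\lambda$. We prove that, for Lebesgue-almost every $\lambda\in(1,2)$, this change has the critical behavior of the freezing transition of a branching random walk. As $p\downarrow p_c$, the differential entropy diverges like an explicit multiple of $-1/(p-p_c)$. The density divided by $p-p_c$ converges in measure to a positive profile that is integrable on no subinterval of the support. At $p_c$, the coarse-grained entropy at resolution $l$ diverges like $-\sqrt l$, and $\sqrt l$ times the coarse-grained density converges in measure to a multiple of the same profile. Below $p_c$, the coarse-grained density at a point is governed by its expansions in base $\lambda$ with the fewest ones. We determine this minimal number up to an error bounded in measure, including Bramson's $\tfrac32\ln l$ correction. The proofs rest on an almost-orthogonality inequality for overlaps that does not require transversality.

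## I. Introduction

A phase transition is described by its location and by the behavior of observables near it. The latter is often shared by systems with very different microscopic rules. A standard example is the freezing of a branching random walk, or of a directed polymer on a tree. At high temperature, many paths contribute to the partition function, while at low temperature a few extreme paths dominate [1].

Random walks with geometrically shrinking steps also have a transition [2]. Their endpoint distributions, known as Bernoulli convolutions, are the stationary laws of autoregressive processes driven by binary noise. If each step supplies less entropy than the contraction removes, the distribution is singular. If it supplies more, the distribution typically has a density. For a fair coin, the balance occurs at the dyadic contraction ratio $1/2$.

Feigel and Morozov [3] studied this point by attaching a rectangular kernel to the endpoint of each $l$-step walk and counting overlaps. They found that the resulting entropy has a cusp-shaped local maximum, and they posed the extension to asymmetric walks as a further problem. Once the coin is biased, the dyadic point becomes the end of a whole critical line, along which the overlapping kernels have very unequal heights.

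Here, we determine the critical behavior at almost every point of this line. We fix the contraction ratio $1/\lambda$ and vary the bias. Let $\delta$ be the entropy per step minus $\ln\lambda$, and let $\sigma^2$ be the variance of the information per step at criticality. For almost every $\lambda\in(1,2)$ we prove the following.

- As $\delta\downarrow0$, the entropy is asymptotic to $-\sigma^2/(2\delta)$. The density is asymptotic in measure to $2\delta D/\sigma^2$, where $D$ is a positive function.
- At $\delta=0$, the coarse-grained entropy is asymptotic to $-\sigma\sqrt{2l/\pi}$. The coarse-grained density is asymptotic in measure to $\sqrt{2/(\pi\sigma^2l)}\,D$.
- For $\delta<0$, the coarse-grained density is comparable in measure to the tallest kernel covering the point. The height of that kernel carries the logarithmic correction that Bramson [4] found for branching Brownian motion.

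These exponents and constants agree with those of a branching random walk. In the present setting, however, the branching is a deterministic function of the observed point, and no two branches are independent.

## II. Preliminaries

Let $1<\lambda<2$. Under $\mathbb P_p$, the digits $\omega_k\in\{0,1\}$ are independent and equal $1$ with probability $p$. The Bernoulli convolution $\mu_p$ is the law of

$$X=\sum_{k\ge1}\omega_k\lambda^{-k}\in J:=[0,(\lambda-1)^{-1}].\tag{1}$$

Using steps $\pm\lambda^{-k}$, as in [3], adds $\ln2$ to all entropies. By symmetry we take $p\le1/2$. Write $H(p)=-p\ln p-(1-p)\ln(1-p)$ and $\delta=H(p)-\ln\lambda$, and define

$$H(p_c)=\ln\lambda,\quad p_c<\tfrac12,\qquad \theta=\ln\frac{1-p_c}{p_c},\qquad \sigma^2=\theta^2p_c(1-p_c).\tag{2}$$

The location of the transition is well understood. Following Solomyak [5] and Peres and Solomyak [6], Shmerkin [7] proved that $\mu_p$ has a density $f_p$ whenever $\delta>0$, for $\lambda$ outside a set of dimension zero. The measure is singular for $\delta<0$, and also for $\delta=0$ [8]. Cheng, Fang, Ma and Zhang recently obtained sharp thresholds for absolute continuity and $L^r$ integrability at rational and non-Salem algebraic parameters [9]. The growth of the number of expansions of a typical point was studied in [10, 11]. To our knowledge, neither the critical profile nor the logarithmic correction has been obtained before.

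For branching random walks, the counterparts of our limit theorems are due to Biggins and Kyprianou [12], Aïdékon and Shi [13], Madaule [14], Addario-Berry and Reed [15], and Hu and Shi [16]. We take the use of barriers from this literature. Our main task is to replace the independence on which it relies.

For that purpose we use two known facts.

**(F1)** (Hochman [17, Theorem 1.8] together with Shmerkin [18, Theorem 6.2].) For almost every $\lambda\in(1,2)$ the following holds. Draw the digits in independent blocks of any length $M$, with any positive probability vector $\tilde p$ on $\{0,1\}^M$. Then $X$ falls in any interval of length $\rho$ with probability $O(\rho^s)$, for every $0<s<\min\{1,-\ln(\max\tilde p)/(M\ln\lambda)\}$.

**(F2)** (Erdős and Kahane; see [7, Proposition 2.3].) Let $0<b_0\le1/2$. For almost every $\lambda>1$ there is $\kappa>0$ such that

$$\prod_{i\ge1}\bigl[1-b_0\sin^2(\pi\xi\lambda^{-2i})\bigr]\le\kappa^{-1}|\xi|^{-\kappa}\qquad(|\xi|\ge1).$$

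The product is the squared modulus of the Fourier transform of a biased Bernoulli convolution with ratio $\lambda^{-2}$.

Convergence in measure always refers to Lebesgue measure on $J$. Functions $g_l$ are *bounded in measure* if $\sup_l|\{x\in J:|g_l(x)|>z\}|\to0$ as $z\to\infty$. The positive constants $c,C$ may change from line to line.

## III. Methods

### A. Coarse-grained probability distribution

For a binary word $w$ of length $n$ and a function $g$, put

$$x_w=\sum_{k\le n}w_k\lambda^{-k},\qquad J_w=x_w+\lambda^{-n}J,\qquad g^w(x)=\lambda^ng\bigl(\lambda^n(x-x_w)\bigr).$$

Then $(g^v)^w=g^{wv}$ and $J_w=J_{w0}\cup J_{w1}$. Thus $x\in J_w$ exactly when $w$ begins an expansion of $x$ of the form (1).

Let $\chi=\mathbf 1_J/|J|$. For a finite measure $\nu$ on digit sequences, write $\nu(w)$ for the mass of the sequences beginning with $w$, and set

$$P_l[\nu]=\sum_{|w|=l}\nu(w)\chi^w.$$

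These functions converge weakly to the image of $\nu$ under $X$. The coarse-grained density and entropy of [3], with a bias included, are

$$P(x;p,l)=P_l[\mathbb P_p](x),\qquad S(p,l)=-\int P\ln P\,dx.\tag{3}$$

We also write $S(p,\infty)=-\int f_p\ln f_p\,dx$.

Abbreviate $\mathbb P=\mathbb P_{p_c}$. If $w$ has length $n$ and contains $N(w)$ ones, define $V(w)=\theta\,(N(w)-p_cn)$. Then

$$\mathbb P(w)=\lambda^{-n}e^{-V(w)},\qquad |J_w|=|J|\,\mathbb P(w)\,e^{V(w)}.\tag{4}$$

Let $\omega|_n$ denote the first $n$ digits of $\omega$. Under $\mathbb P$, the sequence $V_n=V(\omega|_n)$ is a centered random walk with variance $\sigma^2$ per step.

### B. Overlap-counting inequality

Cut the digits into consecutive blocks of length $M$, and call the multiples of $M$ *block times*. Two words made of equally many blocks belong to the same *class* if corresponding blocks contain equally many ones. A measure is *block-symmetric* if it is invariant under permutations of the digits within each block.

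**Proposition 1.** *For almost every $\lambda\in(1,2)$ there are $M$, $\varepsilon_0,c,C>0$, and an integer-valued function $L$, constant on classes and satisfying $0\le L(w)\le|w|$, such that the following hold at every block time $j$.*

*(a) For $1\le t\le j$, the event $L(\omega|_j)=t$ is contained in an event determined by $\omega_{j-t+1},\dots,\omega_j$. The latter has $\mathbb P_p$-probability at most $e^{-ct}$ whenever $|p-p_c|\le\varepsilon_0$.*

*(b) If the real function $\alpha$ is constant on classes and $u=\chi^v-\chi$ with $|v|\le M$, then*

$$\Bigl\|\sum_{|w|=j}\alpha(w)u^w\Bigr\|_2^2\le C\lambda^j\sum_{|w|=j}\alpha(w)^2\,4^{L(w)}.\tag{5}$$

Apart from the factor $4^L$, this is the bound that would hold if the functions $u^w$ were orthogonal. The proof is in Appendix A. Outside that appendix, $\lambda$ is a fixed parameter satisfying Proposition 1, and constants may depend on it.

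Let $\nu$ be block-symmetric, $j$ a block time, and $1\le i\le M$. Then

$$P_{j+i}[\nu]-P_j[\nu]=\sum_{|v|=i}\ \sum_{|w|=j}\nu(wv)(\chi^v-\chi)^w.\tag{6}$$

The weight $w\mapsto\nu(wv)$ is constant on classes and at most $\nu(w)$. Put $L_j=L(\omega|_j)$ and $R_j=\lambda^j\nu(\omega|_j)4^{L_j}$. Equation (5) gives

$$\|P_{j+i}[\nu]-P_j[\nu]\|_2^2\le C\int R_j\,d\nu.\tag{7}$$

We also need an $L^1$ version. Suppose that $\nu$ is a probability measure. Suppose further that a number $n\ge1$ and a random variable $Y$ satisfy $\lambda^j\nu(\omega|_j)\le Cn^2e^{-3Y/4}$, $\nu$-almost surely on $\{Y\ge0\}$. Then

$$\|P_{j+i}[\nu]-P_j[\nu]\|_1\le2\nu(Y\le2\ln^2n)+2\nu(L_j>\ln^2n)+Cn^{-2}.\tag{8}$$

Indeed, outside the two displayed events we have $R_j\le C'n^{-4}$, because $\ln4<3/2$. Split the words $w$ in (6) according to whether $R_j\le C'n^{-4}$, which depends only on the class of $w$. For the words that satisfy this bound, use (5) and the Cauchy–Schwarz inequality on $J$. For the others, use the triangle inequality and $\|u\|_1\le2$.

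### C. Random-walk estimates

All barriers below are imposed at block times only. For $h\ge0$, let $\tau_h$ be the first block time at which $V<-h$. Put $U(h)=-\mathbb E V_{\tau_h}$, so that $h<U(h)\le h+C$.

The following estimates are standard; see [19] and the appendix of [20]. For $h,y\ge0$ and block times $n$,

$$\mathbb P(\tau_h>n)\le\frac{C(1+h)}{\sqrt{n+1}},\qquad \mathbb P(\tau_h>n)\sim\sqrt{\frac{2}{\pi\sigma^2n}}\;U(h)\quad(h\text{ fixed}),\tag{9}$$

$$\mathbb P\bigl(\tau_h>n,\ V_n+h\in[y,y+1]\bigr)\le\frac{C(1+h)(1+y)}{(n+1)^{3/2}}.\tag{10}$$

Moreover, there is $C_0$ such that, for large $l\in2M\mathbb N$ and $0\le y\le\sqrt l$,

$$\mathbb P\bigl(V_j\ge0\ (j\le l/2),\ \ V_j\ge y\ (l/2<j\le l),\ \ V_l\le y+C_0\bigr)\ge c\,l^{-3/2}.\tag{11}$$

The upper bounds also apply to $-V$. They imply, for either sign,

$$\mathbb P\bigl(\pm V_k\ge-y-2\ln(1+k)\text{ for }k\le n\bigr)\le C(1+y)^2(n+1)^{-1/2}.\tag{12}$$

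To see this, suppose that the minimum is attained at time $k$. Apply (10) to the reversed walk before $k$, and (9) to the walk after $k$. The resulting bound is $C(1+y+\ln(1+k))^2(1+k)^{-3/2}(1+n-k)^{-1/2}$, and summation over $k$ gives (12).

We will also use the following *splitting bound*. Suppose that an event restricts an initial and a final stretch of digits, and confines $V_n$ to an interval of bounded length. If at least $cn$ digits separate the stretches, its probability is at most $Cn^{-1/2}$ times the product of the probabilities of the two restrictions. This follows by conditioning on both stretches, since the number of ones between them is binomial.

Finally, let $\Omega_h$ be the union of all $J_w$ with $V(w)<-h$. Summing (4) over the minimal such words gives

$$|\Omega_h|\le|J|e^{-h}.\tag{13}$$

## IV. Results

Our first result identifies the function that replaces the density at the critical bias.

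**Theorem 1.** *For almost every $\lambda\in(1,2)$ there is a function $D$, finite and positive almost everywhere on $J$ and zero elsewhere, such that the following limits hold in measure:*

$$D=\lim_{l\to\infty}\sqrt{\frac{\pi\sigma^2l}{2}}\,P(\cdot\,;p_c,l)=\lim_{p\downarrow p_c}\frac{\sigma^2}{2\delta}\,f_p=\lim_{l\to\infty}\sum_{|w|=l}V(w)\mathbb P(w)\chi^w.\tag{14}$$

*It has infinite integral over every subinterval of $J$, and it satisfies almost everywhere*

$$D(x)=\lambda(1-p_c)D(\lambda x)+\lambda p_cD(\lambda x-1).\tag{15}$$

Equation (15) is the equation that a density of $\mu_{p_c}$ would obey. It therefore has a positive solution even though $\mu_{p_c}$ is singular. The last expression in (14) is the analog of the derivative martingale.

*Proof.* Fix $h\ge0$. Constants may depend on $h$.

**Case $p=p_c$ (critical regime).** Let $\nu=\mathbb P(\,\cdot\mid\tau_h>l)$, which is block-symmetric. Let $j\le l$ be a positive block time. By (9), the law of the first $j$ digits under $\nu$ has density at most

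$$C(1+h+V_j)\sqrt{\frac{l}{l-j+1}}\;\mathbf 1_{\tau_h>j}\ \le\ Cj^{3/2}$$

with respect to $\mathbb P$. By (4), we may apply (8) with $Y=V_j$ and $n=j$. Proposition 1(a) gives $\nu(L_j>\ln^2j)\le Cj^{-2}$, and (10) gives

$$\nu(V_j\le2\ln^2j)\le C(\ln j)^6j^{-3/2}\sqrt{\frac{l}{l-j+1}}.$$

Sum separately over $j\le l/2$ and $j>l/2$. For every positive block time $K\le l$, we obtain

$$\|P_l[\nu]-P_K[\nu]\|_1\le CK^{-1/3}.\tag{16}$$

For fixed $K$, the asymptotic formula in (9) shows that $\sqrt{\pi\sigma^2l/2}\;P_K[\mathbb P|_{\tau_h>l}]$ converges, as $l\to\infty$, to

$$D_{h,K}=\sum_{|w|=K,\ \tau_h>K}\mathbb P(w)\,U(h+V(w))\,\chi^w.$$

By (16), the functions $D_{h,K}$ have an $L^1$ limit $D_h$ as $K\to\infty$, and

$$\sqrt{\pi\sigma^2l/2}\;P_l[\mathbb P|_{\tau_h>l}]\to D_h\ \text{ in }L^1,\qquad\int D_h=U(h).$$

The functions $D_h$ increase with $h$. Call their limit $D$. Outside $\Omega_h$, the restriction $\tau_h>l$ does not change $P_l$, and so $D=D_h$ there. By (13), $D$ is finite almost everywhere and the first limit in (14) holds. Also, $\int D=\infty$.

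Let $Tg(x)=\lambda(1-p_c)g(\lambda x)+\lambda p_cg(\lambda x-1)$. This operator is continuous for convergence in measure, and $P_{l+1}[\mathbb P]=TP_l[\mathbb P]$. This proves (15). Iteration gives $D\ge\mathbb P(w)D^w$ for every $w$. Hence $D$ has infinite integral on every $J_w$, and $\{D>0\}$ occupies a fixed positive fraction of every $J_w$. The Lebesgue density theorem then gives $D>0$ almost everywhere on $J$.

Write $\mathcal D_l$ for the last sum in (14). Since $U(y)=y+O(1)$, we have $|D_{h,K}-\mathcal D_K|\le CP_K[\mathbb P]$ outside $\Omega_h$. The right side tends to zero in measure, so $\mathcal D_K\to D$ along block times. The relation $|\mathcal D_{l+1}-T\mathcal D_l|\le CP_{l+1}[\mathbb P]$ extends this to all $l$.

**Case $p\downarrow p_c$ (absolutely continuous regime).** We can write

$$\mathbb P_p(w)=\mathbb P(w)\,e^{tV(w)-|w|\psi(t)},\qquad\psi(t)=\ln\mathbb Ee^{tV_1}=\tfrac12\sigma^2t^2+O(t^3),\tag{17}$$

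where $t>0$. Since $\psi'(t)=\theta(p-p_c)\sim\delta$, we have $t\sim\delta/\sigma^2$. Define $\gamma>0$ by $\psi(t-\gamma)=\psi(t)$, so that $\gamma\sim2\delta/\sigma^2$.

Under $\mathbb P_p$, the process $e^{-\gamma V_n}$ is the likelihood ratio of a walk with negative drift. Therefore $\mathbb E_p[e^{-\gamma V_{\tau_y}};\tau_y<\infty]=1$ for every $y\ge0$. As $y<-V_{\tau_y}\le y+C$, this gives $\mathbb P_p(\tau_y=\infty)\le\gamma(y+C)$. For fixed $y$, it also gives

$$\mathbb P_p(\tau_y=\infty)=\mathbb E_p\bigl[e^{-\gamma V_{\tau_y}}-1;\ \tau_y<\infty\bigr]\sim\gamma\,U(y).\tag{18}$$

For the last step, restrict to $\tau_y\le n$, let $p\downarrow p_c$, and then let $n\to\infty$.

Now let $\nu=\mathbb P_p(\,\cdot\mid\tau_h=\infty)$. On the first $j$ digits, its density with respect to $\mathbb P_p$ is at most $C(1+h+V_j)\mathbf 1_{\tau_h>j}$. By (17), $\lambda^j\mathbb P_p(\omega|_j)\le e^{-(1-t)V_j}$. So for $t\le1/4$ we may again apply (8) with $Y=V_j$ and $n=j$. On $\{V_j\le2\ln^2j\}$, the exponent in (17) is at most $2t\ln^2j-cjt^2\le C$. Hence (10) gives $\nu(V_j\le2\ln^2j)\le C(\ln j)^6j^{-3/2}$.

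Thus (16) holds for all $l\ge K$, uniformly in $p$. In particular, the image of $\mathbb P_p|_{\tau_h=\infty}$ has a density $f_{p,h}$. For fixed $p$, the events $\{\tau_h=\infty\}$ increase to full measure as $h\to\infty$, so $\mu_p$ has a density $f_p$. By (18), $\gamma^{-1}P_K[\mathbb P_p|_{\tau_h=\infty}]\to D_{h,K}$ for fixed $K$. Together with (16), this gives $\gamma^{-1}f_{p,h}\to D_h$ in $L^1$. Since $f_p=f_{p,h}$ outside $\Omega_h$, the remaining limit in (14) follows from (13). ∎

The entropy is carried by the small sets on which the density is large, so it cannot be read off from Theorem 1. It is governed instead by the maximum of

$$A_n=\ln\bigl(\lambda^n\mathbb P_p(\omega|_n)\bigr),$$

which is a random walk with drift $-\delta$ under $\mathbb P_p$.

**Theorem 2.** *For almost every $\lambda\in(1,2)$ there are $\varepsilon_0,C>0$ such that, for $|p-p_c|\le\varepsilon_0$ and all $l\ge1$,*

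$$\Bigl|S(p,l)+\mathbb E_p\max_{0\le n\le l}A_n\Bigr|\le C\ln(2+l).\tag{19}$$

*If $l\to\infty$ and $\delta\sqrt l/\sigma\to t\in\mathbb R$, then, with $B$ a standard Brownian motion,*

$$\frac{S(p,l)}{\sigma\sqrt l}\to-\mathbb E\max_{0\le s\le1}(B_s-ts).\tag{20}$$

*In particular, $S(p_c,l)\sim-\sigma\sqrt{2l/\pi}$. At infinite resolution,*

$$S(p,\infty)=-\frac{\sigma^2}{2\delta}+O\Bigl(\ln\frac1\delta\Bigr)\qquad(p\downarrow p_c).\tag{21}$$

*Proof.* We allow $l=\infty$ when $\delta>0$ is small. Put $\bar A_l=\mathbb E_p\max_{n\le l}A_n$. Recall that a probability distribution on the nonnegative integers with mean $m$ has entropy at most $1+\ln(1+m)$.

**Upper bound on $S$.** Partition the digit sequences by the value $h$ of $\lfloor\max_{n\le l}A_n\rfloor$. This writes the density as $\sum_hF_h$, with masses $m_h=\int F_h$. As in (13), $F_h$ is supported on a set of length at most $|J|e^{-h}$. Superadditivity of $y\ln y$ and Jensen's inequality give

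$$-S\ge\sum_hm_h\ln\frac{m_he^h}{|J|}\ge\bar A_l-\ln(1+\bar A_l)-C.$$

**Lower bound on $S$.** Partition instead by the value $h$ of $\lceil Z\rceil$, where

$$Z=\max_{j\le l}\bigl[A_j+L_j\ln4+4\ln(1+j)\bigr]\ge0$$

and $j$ runs over block times. Each restriction $\nu_h$ of $\mathbb P_p$ is block-symmetric. Denote its mass again by $m_h$. We have $R_j\le e^h(1+j)^{-4}$ almost everywhere for $\nu_h$. Summing the square roots of (7) therefore gives $\|P_l[\nu_h]\|_2^2\le Cm_he^h$, with convergence in $L^2$ if $l=\infty$.

For a probability density $F$, Jensen's inequality gives $\int F\ln F\le\ln\|F\|_2^2$. By convexity,

$$-S\le\sum_hm_h\ln\frac{Ce^h}{m_h}\le\mathbb E_pZ+\ln(2+\mathbb E_pZ)+C.$$

For finite $l$, Proposition 1(a) gives $\mathbb E_p\max_{j\le l}L_j\le C\ln(2+l)$. This proves (19). Donsker's theorem then gives (20), with uniform integrability supplied by Doob's inequality.

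For $l=\infty$, consider the block times $j>\delta^{-3}$. By Hoeffding's inequality and Proposition 1(a), the $j$th term in $Z$ is positive with probability at most $Ce^{-cj^{1/3}}$. That term is always at most $Cj$, so these times contribute $O(1)$ to $\mathbb E_pZ$. Hence $\mathbb E_pZ\le\bar A_\infty+C\ln(1/\delta)$.

It remains to evaluate $\bar A_\infty$, which is the classical heavy-traffic calculation [21]. The positive root of $\mathbb E_pe^{\gamma'A_1}=1$ is $\gamma'=2\delta/\sigma^2+O(\delta^2)$. Optional stopping gives

$$e^{-\gamma'(y+C)}\le\mathbb P_p\bigl(\max_nA_n>y\bigr)\le e^{-\gamma'y}.$$

Thus $\bar A_\infty=\sigma^2/(2\delta)+O(1)$, which proves (21). ∎

Our last result describes the frozen regime $p<p_c$. Let

$$N_l^*(x)=\min\{N(w):|w|=l,\ x\in J_w\}$$

be the least number of ones among the first $l$ digits of an expansion of $x$.

**Theorem 3.** *For almost every $\lambda\in(1,2)$, the functions*

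$$N_l^*-p_cl-\frac{3}{2\theta}\ln l\tag{22}$$

*are bounded in measure. For every fixed $p\in(0,p_c)$, so are the functions*

$$\ln P(\cdot\,;p,l)+\mathcal Kl+\frac{3\beta}{2}\ln l,\tag{23}$$

*where*

$$\beta=\frac1\theta\ln\frac{1-p}{p}>1,\qquad\mathcal K=p_c\ln\frac{p_c}{p}+(1-p_c)\ln\frac{1-p_c}{1-p}.$$

The proof is in Appendix B. The lower bound on $N_l^*$ is a first-moment estimate. The upper bound, which asserts that such economical expansions exist, uses Proposition 1.

## V. Discussion and Conclusion

We have described how a biased Bernoulli convolution loses its density, for almost every contraction ratio in $(1/2,1)$. The expansions of a point play the role of the particles of a branching random walk. Their digit sums are the positions, and the bias sets the temperature. Near the transition, the density at a typical point vanishes linearly in $\delta$, while the mass moves to peaks whose logarithmic height is of order $1/\delta$.

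This behavior differs from that at the dyadic point studied in [3]. There $p_c=1/2$, all paths have equal weight, and $\sigma=0$. The entropy stays finite and has a cusp. At almost every other point of the critical line, the entropy diverges and the scaling window in the bias has width $l^{-1/2}$. The limiting curve (20) is strictly increasing and has no maximum.

Our results have three limitations. First, they hold for almost every $\lambda$ and identify no specific value. Some exceptions are necessary: if $\lambda$ is a Pisot number, the argument of Erdős [22] shows that $\mu_p$ is singular for every $p$. Second, we cross the critical line by varying the bias, and make no claim about varying $\lambda$ at fixed bias. Third, Theorem 3 bounds the fluctuations of $N_l^*$ but does not give their law. The analogy with [23] suggests a discretized Gumbel law with a shift determined by $D$. Proving this appears to require control of overlaps among more than two paths.

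## Appendix A: Parameter-averaging proof of the overlap inequality

Conditioning on block sums is an idea used in [24], and combining dimension estimates with Fourier decay goes back to [7]. We add a local average over $\lambda$. A tiny change of $\lambda$ slides two long paths past each other, while leaving the pattern formed by their last steps almost unchanged.

### 1. Choice of constants and counting bounds

Fix a compact interval $I_0\subset(1,2)$, and put $b_0=\min_{I_0}2p_c(1-p_c)$. By taking countable unions, it suffices to treat the parameters in $I_0$ that satisfy (F1), and (F2) with a fixed $\kappa$.

Below we define constants $d\ge2$, $\vartheta\in(0,1/2)$ and $c_1\in(0,1)$ that depend only on $I_0$ and $\kappa$. Put $\eta=c_1\vartheta/(12d)$. Choose $\varepsilon$ small in terms of $\eta$ and $I_0$, and then choose $M$ large and even. Multiplicative constants may depend on $M$. Divide $I_0$ into finitely many intervals $I$, on each of which $|p_c-p_0|\le\varepsilon/4$ for some $p_0\in p_c(I)$. We work on one such $I$.

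Call a block *typical* if its fraction of ones is within $\varepsilon$ of $p_0$. Call a word of $n$ blocks typical if at most $\varepsilon n$ of its blocks are atypical. Define $L(w)$ as the length of the longest atypical suffix of $w$ made of whole blocks, or zero if there is none. For $|p-p_c|\le\varepsilon_0:=\varepsilon/4$ and large $M$, a block is atypical with probability at most $\varepsilon/2$. Hoeffding's inequality now gives part (a) of Proposition 1.

Let $a$ be a block time. Call a word of length $n\le a$, made of whole blocks, *admissible* if it has at most $\varepsilon a/M$ atypical blocks. Our choices ensure the following for $\lambda\in I$.

1. There are at most $e^{\eta a}$ classes of length $n$, and at most $\lambda^ne^{\eta a}$ admissible words.
2. Each admissible class has at least $\lambda^ne^{-\eta a}$ elements, and $\mathbb P_{p_0}$-probability at least $e^{-\eta a}$.
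3. If (F1) holds, any interval of length $\lambda^{-n}$ contains $x_w$ for at most $C(\lambda)e^{\eta a}$ admissible words of length $n$.

To verify these, let $o(1)$ refer to $\varepsilon\to0$ and $M\to\infty$. There are $(M+1)^{n/M}$ classes. By Stirling's formula, each typical block sum is realized by $\lambda^{M(1+o(1))}$ blocks and has probability $e^{-o(1)M}$. The atypical blocks contribute a factor $e^{O(\varepsilon a)}$. This gives items 1 and 2.

For item 3, let $n_{\rm typ}=\lambda^{M(1+o(1))}$ be the number of typical blocks. Let $\tilde p$ be the average of the uniform law on typical blocks and the uniform law on all blocks. Then $\max\tilde p\le1/n_{\rm typ}$, so (F1) applies with $s=1-o(1)$. Every admissible word has $\tilde p$-probability at least $(2n_{\rm typ})^{-n/M}2^{-\varepsilon a}$. Dividing the bound $C(\lambda)\lambda^{-sn}$ by this quantity gives item 3.

Taking countable unions again, we restrict to a measurable set $E\subset I$ of these parameters on which $C(\lambda)$ is bounded. Let $E'$ consist of the points of $E$ such that $|E\cap Q|\ge|Q|/2$ for every interval $Q$ centered at the point with $|Q|\le\rho_0$. As $\rho_0\to0$, the sets $E'$ exhaust almost all of $E$. It therefore suffices to work on $E'$.

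### 2. Correlation of two classes

Fix one of the finitely many kernels $u=\chi^v-\chi$. For classes $s,s'$ of typical words of length $a$, define

$$\Gamma_{s,s'}(\lambda)=\frac1{|s||s'|}\sum\langle u^w,u^{w'}\rangle,$$

where the sum is over $w\in s$ and $w'\in s'$ whose first blocks differ. We will show that, for almost every $\lambda\in E'$,

$$|\Gamma_{s,s'}(\lambda)|\le C_\lambda e^{-3\eta a}\quad\text{for all }a,s,s'.\tag{A1}$$

We may assume that $a$ is large. Put $r=M\lfloor\vartheta a/M\rfloor$ and $k=a-r$. Write $s=s_1s_2$ and $s'=s_1's_2'$ as concatenations of admissible classes of lengths $k$ and $r$. Let $G$ and $G'$ be the averages of $u^w$ over $s_2$ and $s_2'$, and set

$$\Phi(\lambda,y)=\Bigl|\int G(x)G'(x+y)\,dx\Bigr|,\qquad\Delta_{w,w'}(\lambda)=\lambda^k(x_w-x_{w'}).$$

The function $\Phi$ vanishes for $|y|>|J|$. A change of variables and item 2 give

$$|\Gamma_{s,s'}(\lambda)|\le\frac{e^{\eta a}}{|s_1|}\sum\Phi\bigl(\lambda,\Delta_{w,w'}(\lambda)\bigr),\tag{A2}$$

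where the sum is over $w\in s_1$ and $w'\in s_1'$ with different first blocks.

We claim that, for $\lambda\in E$,

$$\|\Phi(\lambda,\cdot)\|_\infty\le Ce^{2\eta a},\qquad\|\Phi(\lambda,\cdot)\|_2\le Ce^{2\eta a-c_1r}.\tag{A3}$$

Items 2 and 3 give $\|G\|_\infty\le Ce^{2\eta a}$. Since $\|G\|_1\le2$, we get $\|G\|_2\le Ce^{\eta a}$, and likewise for $G'$. This proves the first bound. By Plancherel's theorem, the second follows once we show that $\|\widehat G\|_\infty\le Ce^{\eta a-c_1r}$.

We have $\widehat G(\xi)=\widehat u(\lambda^{-r}\xi)\,\phi(\xi)$, where $\phi$ is the average of $e^{-2\pi i\xi x_w}$ over $s_2$. Under $\mathbb P_{p_0}$, condition on all the pair sums $w_{2i-1}+w_{2i}$. These determine the class, because $M$ is even. A pair with sum one is equally likely to be $01$ or $10$. Jensen's inequality therefore gives

$$\mathbb P_{p_0}(s_2)\,|\phi(\xi)|^2\le\prod_{i\le r/2}\bigl[1-b_0\sin^2\bigl(\pi\xi(\lambda-1)\lambda^{-2i}\bigr)\bigr].$$

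Suppose that $\lambda^{r/2}\le|\xi|\le\lambda^{(1+\zeta)r}$. The missing factors with $i>r/2$ then have product at least $c\,2^{-\zeta r/2}$. By (F2) and item 2,

$$|\phi(\xi)|^2\le Ce^{\eta a}\,2^{\zeta r/2}\lambda^{-\kappa r/2}.$$

Choose $\zeta>0$ small in terms of $I_0$ and $\kappa$, so that the last two factors decay exponentially in $r$. For all other $\xi$, use $|\widehat u(\xi)|\le C\min(|\xi|,|\xi|^{-1})$, which holds because $u$ is a step function with integral zero. This defines $c_1$ and proves (A3).

Finally, the correlation inside $\Phi$ is an average of rescaled translates of the autocorrelation of $u$. That autocorrelation is Lipschitz in both its argument and $\lambda$. Hence, for bounded $y$ and for $\lambda$ near $I_0$, the function $\Phi$ is jointly Lipschitz with constant $O(r4^r)=O(5^r)$.

### 3. Local averaging

Consider the series $g(\lambda)=\pm1+\sum_{i\ge1}c_i\lambda^{-i}$ with coefficients in $\{0,\pm1\}$. They form a compact family of analytic functions on $|\lambda|>1$, none identically zero. Hence there is $d\ge2$, depending only on $I_0$, such that $\max_{0\le i\le d}|g^{(i)}(\lambda)|\ge c$ for every such $g$ and every $\lambda\in I_0$.

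For a pair in (A2), we have $\Delta(\lambda)=\lambda^{k'}g(\lambda)$ with $k-M\le k'\le k$ and $g$ in this family. Suppose that $\lambda_*\in E'$ and $\Phi(\lambda_*,\Delta(\lambda_*))\ne0$. Then $g(\lambda_*)$ is exponentially small, so a derivative of order between $1$ and $d$ is bounded below. Define $\rho>0$ by

$$\max_{1\le i\le d}\ \lambda_*^{k'}\,|g^{(i)}(\lambda_*)|\,\rho^i/i!=1.$$

Then $\rho^d\le C\lambda_*^{-k}$. Taylor's formula gives

$$\Delta(\lambda_*+\rho z)=q(z)+O(k\rho)\qquad(|z|\le1).$$

Here $q$ is a real polynomial of degree at most $d$. Its constant term is bounded, and its largest other coefficient has modulus one. In particular, $|\Delta|\le C_1$ on $Q=[\lambda_*-\rho,\lambda_*+\rho]$.

For any measurable $\mathcal B\subset\mathbb R$,

$$|\{|z|\le1:q(z)\in\mathcal B\}|\le C|\mathcal B|^{1/d}.\tag{A4}$$

Indeed, Remez's inequality bounds the measure of $\{|z|\le1:|q'(z)|\le t\}$ by $Ct^{1/(d-1)}$. On the complement, the preimage of $\mathcal B$ has measure at most $d|\mathcal B|/t$. Taking $t=|\mathcal B|^{(d-1)/d}$ gives (A4).

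Choose $\vartheta$, depending only on $I_0$ and $d$, so small that $5^rk\rho\le Ce^{-r}$. On $Q$ we may then replace $\Phi(\lambda,\Delta(\lambda))$ by $\Phi(\lambda_*,q(z))$, with error $O(e^{-r})$. By (A3), the set $\mathcal B=\{\Phi(\lambda_*,\cdot)>e^{-c_1r/2}\}$ has measure at most $Ce^{4\eta a-c_1r}$. Equations (A3) and (A4) give

$$\int_Q\Phi(\lambda,\Delta(\lambda))\,d\lambda\le Ce^{4\eta a-c_1r/d}\,|Q|\le Ce^{4\eta a-c_1r/d}\,|E\cap Q|.$$

By the Besicovitch covering theorem, the relevant points $\lambda_*$ are covered by such intervals $Q$ with bounded overlap. Thus

$$\int_{E'}\Phi(\lambda,\Delta(\lambda))\,d\lambda\le Ce^{4\eta a-c_1r/d}\,\bigl|\{\lambda\in E:|\Delta(\lambda)|\le C_1\}\bigr|.$$

For each $\lambda\in E$, item 3 shows that at most $C|s_1|e^{\eta a}$ pairs satisfy $|\Delta_{w,w'}(\lambda)|\le C_1$. Summing in (A2), and then over classes, gives

$$\int_{E'}\sum_{s,s'}|\Gamma_{s,s'}|\,d\lambda\le Ce^{8\eta a-c_1r/d}\le Ce^{-4\eta a}.$$

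Multiplying by $e^{3\eta a}$ and summing over $a$ proves (A1).

### 4. Summation over branching times

First suppose that $\alpha$ is supported on $\{L=t\}$, and expand the square in (5). The pairs of words that agree in their first $j-t$ digits contribute at most $C2^t\lambda^j\sum\alpha^2$, by the Cauchy–Schwarz inequality.

Every other pair has the form $(vw,vw')$, where $w$ and $w'$ have length $a>t$ and different first blocks. Both are typical, by the definition of $L$. For fixed $v$, the weight $\alpha(vw)$ depends only on the class of $w$. By (A1), item 1 and the Cauchy–Schwarz inequality, these pairs contribute at most

$$C\lambda^{j-a}e^{-3\eta a}\Bigl(\sum_w|\alpha(vw)|\Bigr)^2\le C\lambda^je^{-2\eta a}\sum_w\alpha(vw)^2.$$

Summing over $v$ and $a$ bounds the left side of (5) by $C2^t\lambda^j\sum\alpha^2$.

For general $\alpha$, decompose according to the value $t$ of $L$. The triangle inequality, followed by the Cauchy–Schwarz inequality with weights $2^{-t}$, gives (5). This proves Proposition 1. ∎

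## Appendix B: Expansions with the fewest ones

We prove Theorem 3. Put

$$V_l^*=\theta(N_l^*-p_cl),\qquad\mathcal Z_l(x)=\sum_{|w|=l,\ x\in J_w}e^{-\beta V(w)}.$$

A direct calculation gives $P(x;p,l)=(\lambda-1)e^{-\mathcal Kl}\mathcal Z_l(x)$, and clearly $\mathcal Z_l\ge e^{-\beta V_l^*}$. It therefore suffices to show that $l^{3\beta/2}\mathcal Z_l$ and $V_l^*-\frac32\ln l$ are both bounded above in measure.

Every word covering $x$ has one or two one-digit extensions covering $x$. So $V_l^*$ and $\ln\mathcal Z_l$ change by $O(1)$ when $l$ increases by one, and we may take $l\in2M\mathbb N$ large. Constants below do not depend on $l$ or on the parameter $z\ge1$.

### 1. First-moment bound

Put $b_j=\frac32\ln l-2\ln(1+l-j)$ and consider the barrier $\max(b_j,0)-z$. Note that $b_{j-k}\ge b_j-2\ln(1+k)$, and that $b_j>0$ implies $j\ge l/2$.

Let $j\ge l/2$ be a block time and $y\ge-C$. Apply the splitting bound, using (9) on the first third of the walk and (12) on the reversed last third. This gives

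$$\mathbb P\bigl(\text{no crossing before }j,\ V_j\in b_j-z+[y,y+1]\bigr)\le C(1+z)(1+|y|)^2\,l^{-3/2}.\tag{B1}$$

At a first crossing, the walk is within a bounded distance of the barrier. Use (4) and (B1) for crossings with $b_j>0$, and (13) for the others. The points covered by a word that crosses the barrier then have measure at most

$$|J|e^{-z}+C(1+z)\,l^{-3/2}\sum_{j\le l}e^{b_j-z}\le C(1+z)e^{-z}.$$

By (4) and (B1) with $j=l$, the integral of $l^{3\beta/2}\mathcal Z_l$ over the remaining points is at most

$$C(1+z)\sum_{y\ge0}(1+y)^2e^{(1-\beta)(y-z)}.$$

This is finite and independent of $l$, because $\beta>1$. Markov's inequality shows that $l^{3\beta/2}\mathcal Z_l$ is bounded in measure.

### 2. A measure on economical words

Let $\mathcal A$ be the event in (11) with $y=y_*:=\frac32\ln l+z$, and let $\nu=\mathbb P(\,\cdot\mid\mathcal A)$. This measure is block-symmetric, and $\nu\le Cl^{3/2}\mathbb P$. We claim that, for large fixed $z$ and a fixed positive block time $K$,

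$$\limsup_{l\to\infty}\|P_l[\nu]-P_K[\nu]\|_1\le C(K^{-1/3}+z^{-1/3}).\tag{B2}$$

We sum (8) over three ranges of block times.

**Case $K\le j\le l/4$.** The splitting bound and (9) give

$$\mathbb P(\mathcal A\mid\omega|_j)\le C(1+V_j)\,l^{-3/2}\,\mathbf 1_{\tau_0>j}.$$

So the density of $\nu$ on the first $j$ digits is at most $C(1+V_j)\mathbf 1_{\tau_0>j}$. As in the proof of (16), this range contributes at most $CK^{-1/3}$.

**Case $l/4<j<3l/4$.** Use (8) with $Y=V_j$ and $n=l$. Proposition 1(a) gives $\nu(L_j>\ln^2l)\le Cl^{-2}$. Applying (10) before and after $j$, with the barrier at zero, gives

$$\nu(V_j\le2\ln^2l)\le C(\ln l)^6(1+y_*)\,l^{-3/2}.$$

The total contribution tends to zero as $l\to\infty$.

**Case $j=l-i$ with $0<i\le l/4$.** Let $\widetilde V_i=V_{l-i}-V_l$ be the reversed walk. On $\mathcal A$, it stays at or above $-C_0$ at block times before $l/2$.

Let $m\le3l/8$ be a block time, and condition on the last $m$ digits. Apply the splitting bound to the first $l/4$ digits and to the $l/10$ digits preceding time $l-m$, with lengths rounded to block times. This shows that the density of $\nu$ on the last $m$ digits is at most

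$$C(1+C_0+\widetilde V_m)\,\mathbf 1\{\widetilde V_k\ge-C_0\text{ at block times }k\le m\}.\tag{B3}$$

On $\mathcal A$ we have $V_j\ge y_*+\widetilde V_i$, and hence $\lambda^j\nu(\omega|_j)\le Ce^{-z-\widetilde V_i}$. We may therefore use (8) with $Y=z+\widetilde V_i$ and $n=i+z$.

For large $z$, the event $Y\le2\ln^2n$ is impossible on $\mathcal A$ when $i\le z$. For $i>z$, its probability is at most $C(\ln i)^6i^{-3/2}$, by (B3) and (10).

Proposition 1(a) gives $\nu(L_j=t)\le C(i+t)^2e^{-ct}$. Here we use (B3) if $i+t\le3l/8$, and $\nu\le Cl^{3/2}\mathbb P$ otherwise. Thus $\nu(L_j>\ln^2n)\le Cn^{-2}$. This range contributes at most $Cz^{-1/3}$, which proves (B2).

### 3. From one interval to the whole support

Given $\zeta\in(0,1)$, choose $K$ and $z$ so that the right side of (B2) is less than $\zeta$. The function $P_l[\nu]$ is supported on

$$\mathcal G_l=\{x\in J:V_l^*(x)\le\tfrac32\ln l+z+C_0\}.$$

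For large $l$, it follows that $P_K[\nu]$ has mass at most $\zeta$ outside $\mathcal G_l$. Hence some word $w$ of length $K$ satisfies $|J_w\setminus\mathcal G_l|\le\zeta|J_w|$.

Every open subinterval of $J$ contains an interval $J_v$ of at least a quarter of its length, obtained by following an expansion of its midpoint. It therefore contains $J_{vw}$, whose relative length is at least $\lambda^{-K}/4$. Repeating this in the uncovered intervals gives finitely many disjoint intervals $J_{vw}$ that cover a fraction at least $1-\zeta$ of $J$. There are only $2^K$ choices of $w$, so all the lengths $|v|$ are bounded by some $K'$ independent of $l$.

If $x=x_v+\lambda^{-|v|}x'$ with $x'\in J$, then $N_l^*(x)\le|v|+N_l^*(x')$. Consequently,

$$V_l^*\le\tfrac32\ln l+z+C_0+\theta K'$$

on a set of measure at least $(1-\zeta)^2|J|$, for all large $l$. Since $\zeta$ is arbitrary, $V_l^*-\frac32\ln l$ is bounded above in measure. This proves Theorem 3. ∎
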